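# Instability of finite-step replica symmetry breaking in the Sherrington–Kirkpatrick model near $T=0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability analysis of the Parisi solution near $T=0$ by Crisanti and De Dominicis uses the estimate that, with $R$ steps of replica symmetry breaking, the lowest Replicon masses are $O(1/R^2)$. We determine how far this estimate can be improved in the zero-field Sherrington–Kirkpatrick model. Consider all Parisi matrices with at most $R$ steps and arbitrary block sizes that solve $Q^{ab}=\langle s^as^b\rangle$. Let $-\varepsilon_R(T)$ be the supremum of their lowest Replicon eigenvalues. With $L=\ln(1/T)$, we prove that $\varepsilon_R(T)$ lies between two universal multiples of $\min\{L/R,(L/R)^2\}$, for all $0<T<1$ and $R\ge1$. The constants are found in both limits: $\varepsilon_R\sim 4L/(3R)$ as $L/R\to\infty$, and at fixed $T$ the product $R^2\varepsilon_R$ converges to an explicit functional of the Parisi solution. The exponent $2$ is therefore optimal, and the estimate is not uniform as $T\to0$ for any choice of block sizes. As a byproduct, a saddle point that is exactly replica symmetric outside a shrinking layer near $x=0$ has an eigenvalue tending to $-\infty$ as $T\to0$, however many steps the layer contains.

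## 1. Introduction

The Parisi solution [1] of the Sherrington–Kirkpatrick (SK) model [2] is reached through overlap matrices with a finite number $R$ of replica symmetry breaking (RSB) steps. The Hessian is also diagonalized at finite $R$ [3], and the limit $R\to\infty$ is taken last. Its eigenvalues are the bare masses of the loop expansion, so it matters how negative they are before the limit.

Crisanti and De Dominicis [4] studied this spectrum for $T\ll1$. They divide the range of the Parisi variable into a boundary layer $x\lesssim T$ and an outer region, where the order parameter $Q(x)$ is almost constant. In the outer region they reduce the Replicon masses to the lowest one, which they discard because it is $O(1/R^2)$. The resulting picture at $T=0$ is replica symmetric. Three questions arise. Can the freedom in the block sizes be used to improve on $1/R^2$? Is the estimate uniform as $T\to0$? Can $Q(x)$ be made exactly constant in the outer region?

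The size of the instability is known close to $T_c=1$. For $R=0$ it goes back to de Almeida and Thouless [5]. De Dominicis and Di Francesco [6] found masses proportional to $-1/R^2$ in the truncated model. For variationally chosen block sizes, Janiš and Klíč [7] obtained $-\frac43(1-T)^2/(2R+1)^2$ to leading order in $1-T$. At low temperature, the numerical solutions of Oppermann and Schmidt [8], again with variational block sizes, show a crossover at $R\sim T^{-3/5}$.

On the rigorous side, Auffinger, Chen and Zeng [9] proved that infinitely many steps are needed at $T=0$. Lopatto [10] proved continuous RSB for all $0<T<1$; see [11, 12] for zero temperature and for a field. His argument implies that no finite-step saddle point is stable, but it gives no rate.

In this work we show that, in zero field, all three questions have a negative answer. The smallest possible Replicon instability is determined, up to universal factors, by the single ratio $\ln(1/T)/R$. The lower bounds hold for arbitrary block sizes, including the variational ones, and they bound the instability of the full Hessian. The matching examples use non-variational block sizes, and for them we control only the Replicon Sector. We take from [10] a set of shape inequalities and a covariance identity, and turn them into a convexity estimate with universal constants.

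Section 2 gives the definitions and the results, and Section 3 explains them informally. Section 4 contains the convexity estimate. The lower bounds are proved in Section 5 and the examples are built in Section 6. Section 7 computes the amplitude for $R\to\infty$, and Section 8 concludes. Two Appendices contain the covariance calculations.

## 2. Free energy functional, saddle points and Replicon masses

Let $\beta=1/T>1$ and $L=\ln\beta$. We describe the order parameter by the nondecreasing right-continuous function $\gamma(q)=\beta x(q)\in[0,\beta]$. Dots denote derivatives in $q$, and primes derivatives in the field $y$. The Parisi equation and functional are

$$\dot G=-\tfrac12\left(G''+\gamma G'^2\right),\quad G(1,y)=T\ln 2\cosh\beta y,\qquad \mathcal P(\gamma)=G(0,0)-\tfrac12\int_0^1q\gamma\,dq .$$

Put $m=G'$ and $C=G''>0$. The frozen field is the diffusion $dY=\gamma m\,dq+dW$, $Y_0=0$, with density $P(q,y)$. Inside an expectation $E$, functions are evaluated at $(q,Y_q)$. Define

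$$U(q)=E(1-m^2),\qquad S(q)=EC^2 .$$

Itô's formula gives $dm=C\,dW$, $dC=-\gamma C^2dq+C'dW$ and $dC'=-3\gamma CC'dq+C''dW$. Hence

$$\dot U=-S,\qquad \dot S=E[C'^2-2\gamma C^3],\qquad \tfrac{d}{dq}EC^3=3E[CC'^2-\gamma C^4], \tag{1}$$

and, wherever $\gamma$ is constant,

$$\ddot S=\kappa:=E[C''^2-12\gamma CC'^2+6\gamma^2C^4]. \tag{2}$$

It also gives

$$C(q,y)=E\Big[\beta\big(1-m(1,Y_1)^2\big)+\int_q^1\gamma C^2\,dt\,\Big|\,Y_q=y\Big]. \tag{3}$$

The same expression with $\beta$ and $\gamma$ replaced by $1$ equals $1-m^2$. Therefore

$$\gamma(q)(1-m^2)\le C\le\beta(1-m^2). \tag{4}$$

### 2.1. Saddle points and the Replicon Sector

An $n$-step order parameter has *levels* $0\le q_0<\dots<q_n<1$ and block sizes $0=p_0<p_1<\dots<p_{n+1}=1$. With $q_{-1}=0$ and $q_{n+1}=1$, we have $\gamma=\gamma_r:=\beta p_r$ on $[q_{r-1},q_r)$. The nonempty intervals $(q_{r-1},q_r)$ with $r\le n$ are the *gaps*. The last interval $(q_n,1)$ is the *plateau*, on which $m=\tanh\beta y$.

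A *saddle point* is a solution of the no-tadpole equation $Q^{ab}=\langle s^as^b\rangle$ of [4], that is,

$$U(q_r)=1-q_r,\qquad r=0,\dots,n. \tag{5}$$

No condition is placed on the block sizes. Since $U(0)=1$, equation (5) says that *$S$ has mean $1$ on every gap*.

The Replicon eigenvalues are the double Replica Fourier Transform of the Hessian $\delta^{\rm Kr}-\beta^2[\langle s^as^bs^cs^d\rangle-q_r^2]$ in the two cross-overlaps $u,v$ [3, 4]. Let $E_r$ denote expectation given $Y_{q_r}$, and write $m_u=m(q_u,Y_{q_u})$ for $u\le n$ and $m_{n+1}^2=1$. The four-spin average is $E[E_rm_u^2\,E_rm_v^2]$. By (3), the transform of one factor is

$$\sum_{u=k}^{n+1}p_u\,E_r(m_u^2-m_{u-1}^2)=T\,E_rC(q_{k-1}).$$

Thus

$$\lambda(r;k,l)=1-E\big[E_rC(q_{k-1})\,E_rC(q_{l-1})\big],\qquad k,l\ge r+1 .$$

Since $C$ is a positive supermartingale, the lowest mass at level $r$ is $\lambda(r;r+1,r+1)=1-S(q_r)$. These are the stability parameters of [13]. We define the *instability* of the saddle point by

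$$\varepsilon=-\min\lambda(r;k,l)=\max_r S(q_r)-1,$$

and call a level attaining the maximum a *worst level*. Let $\varepsilon_R(T)$ be the infimum of $\varepsilon$ over all saddle points with $n\le R$.

### 2.2. Results

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $T$, on $R$ or on the saddle point.

**Theorem 1.** *Consider the zero-field SK model with $0<T<1$ and $R\ge1$, and put $\delta=L/R$.*

*(i) We have $\varepsilon_R(T)\asymp\min\{\delta,\delta^2\}$.*

*(ii) As $\delta\to\infty$, $\varepsilon_R(T)=(\frac43+o(1))\,\delta$, uniformly in $R$.*

*(iii) For fixed $T$,*

$$\lim_{R\to\infty}R^2\varepsilon_R(T)=\mathcal L(T)^2,\qquad \mathcal L(T)=\int_0^{q_c}\sqrt{\tfrac16\,\dot\gamma_P\,EC^3}\;dq .$$

*Here $\gamma_P$ is the Parisi solution, $q_c$ is its largest overlap, and $EC^3$ is computed with $\gamma_P$.*

For $T\le1/2$ and $0<\eta\le1$, it follows that keeping all Replicon masses above $-\eta$ takes a number of steps of exact order $\eta^{-1/2}\ln(1/T)$. Parts (i) and (iii) together give $\mathcal L(T)\asymp\ln(1/T)$.

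**Theorem 2.** *In zero field and for $0<T<1$, every saddle point, with any finite number $n$ of steps, satisfies*

$$1+\varepsilon\gtrsim\ln\frac1{\max\{p_n,T\}} .$$

*Here $p_n$ is the point beyond which $Q(x)$ is constant. There are one-step saddle points for which the two sides diverge at the same order as $T\to0$.*

### 2.3. Known facts used

**(F1)** For fixed $T$, the $y$-derivatives of $G$ are bounded and jointly continuous. They, and the expectations of polynomials in them, converge uniformly when $\gamma$ converges in $L^1$ ([14]; [10, Proposition 2.1 and Lemma 2.3]). The functional $\mathcal P$ is strictly convex [15], and its derivative in the direction $\tilde\gamma-\gamma$ is $\frac12\int(\tilde\gamma-\gamma)(1-q-U)\,dq$ [16]. In particular,

$$\partial\mathcal P/\partial q_r=-\tfrac12(\gamma_{r+1}-\gamma_r)\,\big(1-q_r-U(q_r)\big). \tag{6}$$

**(F2)** The minimizer $\gamma_P$ increases strictly on $[0,q_c)$ from $0$ to some $\gamma_c<\beta$, and is smooth up to both ends. It equals $\beta$ on $[q_c,1)$. Here $0<q_c<1$, and $U=1-q$ on $[0,q_c]$ [10, Theorem 1.1 and Lemma 2.6].

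**(F3)** For any order parameter and $q>0$, write

$$P=\mathrm e^{\gamma G-V},\qquad z=-\frac{C'}{2C},\qquad J=z'-\gamma C,\qquad H=z^2+\gamma C-2J .$$

Then $z$, $J$ and $H'$ are bounded in $y$, and for $y\ge0$ [10, Propositions 3.1 and 4.1]

$$J\ge0,\qquad H'\ge0,\qquad V''\ge1/q,\qquad V'''\le0 . \tag{7}$$

These are stated in [10] for $\gamma(q)>0$. On a gap with $\gamma=0$, the statements about $G$ follow by the continuity in (F1), and $V=y^2/2q+\text{const}$.

## 3. How the logarithm arises: simplest cases

This Section is heuristic and is not used in the proofs.

For the replica symmetric solution at low temperature, $m=\tanh\beta y$ is a sharp step. Then $U\simeq2TP(q_0,0)$ and $S\simeq\frac43\beta P(q_0,0)$, so the instability is of order $\beta$. To cure it, the density of small frozen fields must be reduced from order $1$ to order $T$.

A gap of length $\Delta$ with $g^2=\gamma^2\Delta\gg1$ reduces this density by a factor of about $\mathrm e^{-g^2/2}$. It also creates an instability $\frac23g^2$ at its lower end. Sharing the reduction equally among $R$ gaps gives $Rg^2/2=L$, and hence $\varepsilon\simeq4L/(3R)$.

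For short gaps, $S$ is nearly a parabola with mean $1$, so its end values exceed $1$ by $\kappa\Delta^2/12$ on average. If $\kappa$ is of order $(1-q)^{-2}$, each gap advances $\ln\frac1{1-q}$ by at most about $\sqrt\varepsilon$. A total advance of about $2L$ is needed, which gives $\varepsilon\sim(L/R)^2$.

## 4. Convexity between two levels

Fix $q$ inside an interval on which $\gamma$ is constant. From now on, $\langle\cdot\rangle$ denotes the average under the probability density $\rho\propto C^2P$ on $y\ge0$. Put

$$N=V'+z-\gamma m,\qquad \varphi=2z^2-\gamma C,\qquad f=\langle\varphi\rangle=\frac{\dot S}{2S},\qquad A=\langle z'\rangle .$$

By (7), the functions $z$, $z-\gamma m$, $V'$ and $N$ vanish at $0$ and are nondecreasing. Since $-\rho'/\rho=3z+N$, the density $\rho$ is log-concave and decreasing. For odd $\chi$ we have

$$\langle\chi'\rangle=\langle(3z+N)\chi\rangle. \tag{8}$$

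All functions used below grow at most polynomially and $\rho$ has Gaussian tails, so there are no boundary terms. Taking $\chi=z$ gives

$$A\ge3\langle z^2\rangle,\qquad \langle J\rangle=A+f-2\langle z^2\rangle\ge A/3+f. \tag{9}$$

On the plateau $J=0$, so $S$ is strictly decreasing there.

We have $(z^2+\gamma C)'=2zJ$, so $H'\ge0$ means $J'\le zJ$. Since $(\sqrt C)'=-z\sqrt C$, it follows that

$$J\sqrt C\quad\text{and}\quad z'\sqrt C\quad\text{are nonincreasing on }y\ge0. \tag{10}$$

Define $\ell$ by $\rho(\ell)=\rho(0)/\mathrm e$. Log-concavity gives $\rho(y)\le\rho(0)\mathrm e^{-y/\ell}$ for $y\ge\ell$. Together with the normalization, this gives

$$\frac1{4\ell}\le\rho\le\frac{\mathrm e}\ell\ \text{ on }[0,\ell],\qquad \int_0^\ell(3z+N)\,dy=1. \tag{11}$$

In particular $C\ge\mathrm e^{-2/3}C(q,0)\ge C(q,0)/2$ on $[0,\ell]$, so $C(q,0)\le8\langle C\rangle$.

**Lemma 1.** *We have $\langle C\rangle^2\le10A$ and $S/U\le10A$.*

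*Proof.* By (10), $z'(0)>0$, since otherwise $C$ would be constant. Hence $C$ decreases strictly to $0$. Fix $y\ge0$, and for $y_1\ge y$ use the variable $s=C(y_1)/C(y)$. By (10), $z'(y_1)\le z'(y)s^{-1/2}$. Multiplying by $2z(y_1)$ and integrating gives

$$z(y_1)^2\le z(y)^2+2z'(y)(s^{-1/2}-1).$$

Since $\int_0^1(s^{-1/2}-1)\,ds=1$, Jensen's inequality yields

$$1-m(y)\ge\int_y^\infty C\,dy_1=C(y)\int_0^1\frac{ds}{2z(y_1)}\ge\frac{C(y)}{2\sqrt{z(y)^2+2z'(y)}} .$$

Thus $\langle C^2/(1-m^2)\rangle\le4\langle z^2+2z'\rangle\le10A$ by (9). The left side is at least $\langle C\rangle^2$. It is also at least $\langle(1-m^2)/C^2\rangle^{-1}=S/U$. ∎

**Proposition 2.** *There is a universal $\mu\ge1$ such that, on every gap,*

$$\frac{d^2}{dq^2}S^\mu\gtrsim\frac{S^{\mu+2}}{U^2}. \tag{12}$$

*Moreover, $\dot f\gtrsim A^2$ wherever $f\ge0$.*

*Proof.* Put $K=N^2-V''+z^2+\gamma C$ and $\Psi=z(N+z)-J$. Lopatto's identity [10, (1.15)], checked in Appendix A, is

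$$\dot f-\langle J\rangle f=\tfrac12\operatorname{Cov}(\varphi,K)+\operatorname{Cov}(H,\Psi). \tag{13}$$

It is shown in [10] that the right side is positive. In Appendix B we prove that it is at least $c\langle J\rangle^2$, with $c>0$ universal.

For $f\ge0$, this and (9) give $\dot f\gtrsim A^2$. In general, $\dot f\ge\frac c2\langle J\rangle^2-f^2/(2c)$, while $A\le3(\langle J\rangle+|f|)$. Hence $\dot f+2\mu f^2\gtrsim A^2$ for a large universal $\mu$. The left side of (12) equals $2\mu S^\mu(\dot f+2\mu f^2)$, and Lemma 1 completes the proof. ∎

Now consider a saddle point and write $\Lambda=1+\varepsilon$. On $(0,q_0)$, $S$ increases by (1). Convexity on the other gaps and monotonicity on the plateau then give $S\le\Lambda$ on all of $[0,1]$.

Also $\varepsilon>0$. Indeed, $S$ is nonconstant with mean $1$ on each gap, and if there is no gap then $S(0)=\beta^2$.

## 5. Lower bounds

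### 5.1. Small instability

Suppose $\varepsilon\le\varepsilon_*$, a small universal constant, and let $(a,b)$ be a gap. The function $\Lambda^\mu-S^\mu$ is nonnegative and concave there. By Jensen's inequality its mean is at most $\Lambda^\mu-1\lesssim\varepsilon$. Its maximum is at most twice its mean, so $S\ge1/2$ on the gap.

By (12), its second derivative is then at most $-c(1-a)^{-2}$. Its midpoint value is therefore $\gtrsim(b-a)^2/(1-a)^2$, and so

$$b-a\lesssim(1-a)\sqrt\varepsilon. \tag{14}$$

Summing $\ln\frac{1-a}{1-b}\lesssim\sqrt\varepsilon$ over at most $R+1$ gaps gives $\ln\frac1{1-q_n}\lesssim R\sqrt\varepsilon$.

At $q_n$ we have $C=\beta(1-m^2)$, so $1-q_n=T\,EC\le T\sqrt\Lambda$. Hence $L-\varepsilon/2\lesssim R\sqrt\varepsilon$, which gives

$$\varepsilon\gtrsim\delta^2\qquad\text{if }\varepsilon\le\varepsilon_*. \tag{15}$$

### 5.2. Large instability

The first lemma bounds the block sizes in terms of the instability. It extends the bound $1-q_c<2T^2$, proved for the Parisi solution in [11].

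**Lemma 3.** *For a saddle point, $\gamma^2U\le2S$ on $[0,1)$, and*

$$\gamma_{r+1}^2(1-q_r)\le\tfrac32\Lambda+\sqrt\Lambda,\qquad 0\le r\le n .$$

*Proof.* Integrate $(m-m^3)'$ by parts against $P$ and use $mV'\ge0$. This gives

$$E[C(3m^2-1)]\le\gamma(q-)\,E[m^2(1-m^2)].$$

At a level this holds by continuity from the left. At $q=0$ it is trivial, with $\gamma(0-)=0$.

Suppose $\gamma(q)>0$ and put $\vartheta=\gamma(q-)/\gamma(q)\le1$. By (4) the right side is at most $\vartheta E[Cm^2]$. Hence $(3-\vartheta)E[C(1-m^2)]\ge(2-\vartheta)EC$. Using (4) on both sides,

$$\gamma^2U\le\frac{3-\vartheta}{2-\vartheta}\,S\le\frac{3+\vartheta}2\,S .$$

This proves the first claim.

On every gap $S$ takes the value $1$, so $\gamma_r^2(1-q_r)\le2$. With $g^2=\gamma_{r+1}^2(1-q_r)$, this means $\vartheta\le\sqrt2/g$ at $q_r$. Hence $g^2\le\frac32\Lambda+\Lambda/g$. The second claim follows if $g^2\ge\Lambda$, and is trivial otherwise. ∎

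The second lemma says that a bounded drift cannot deplete the small fields too quickly.

**Lemma 4.** *Let $a<b$ belong to $\{0,q_0,\dots,q_n\}$ for a saddle point. Suppose $\gamma\le\bar\gamma$ on $[a,b)$, and put $g=\bar\gamma\sqrt{b-a}$. Then*

$$\ln\frac{1-a}{1-b}\le g^2+6g+2\ln\Lambda+O(1).$$

*Proof.* Put $\Delta=b-a$ and $\sigma=\sqrt{1-b}$. We may assume $\sigma^2\le(1-a)/4$, so that $\sigma^2\le\Delta$.

Let $\mathcal A$ be the event that $Y$ vanishes somewhere on $[a,b)$. Since $m$ is a martingale with the sign of $Y$,

$$E|m(b)|-E|m(a)|=E[m(b)(\operatorname{sgn}Y_b-\operatorname{sgn}Y_a)]\le2\Pr(\mathcal A).$$

Also $U/2\le1-E|m|\le U$. Hence $\Pr(\mathcal A)\ge(1-a)/8$.

Start the diffusion from $0$ at time $b-s$, with $0<s\le\Delta$. By Girsanov's formula, its density at $(b,y)$ is the Gaussian density times the Brownian bridge average of $\exp(\int\gamma m\,dY-\frac12\int\gamma^2m^2dq)$. The expected integral of the absolute drift of the bridge is at most $|y|+2\sqrt s$. By Jensen's inequality, the density is therefore

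$$\gtrsim s^{-1/2}\mathrm e^{-g^2/2-3g}\qquad\text{for }|y|\le\sqrt s .$$

Let $\chi=(1-m^2)/\sigma^2+C^2$ at time $b$, so that $E\chi=1+S(b)\le2\Lambda$. Put $t=\min\{\sigma,\sqrt s\}$. If $m(b,t)\le\frac12$, the first term gives $\int_0^t\chi\,dy\ge3t/(4\sigma^2)$. Otherwise, the Cauchy–Schwarz inequality applied to the second term gives $\int_0^t\chi\,dy\ge1/(4t)\ge t/(4\sigma^2)$. In both cases

$$s^{-1/2}\int_0^{\sqrt s}\chi\,dy\ge\frac1{4\sigma\sqrt\Delta}.$$

The strong Markov property at the first zero of $Y$ in $[a,b)$ now gives

$$\Lambda\gtrsim\frac{1-a}{\sigma\sqrt\Delta}\,\mathrm e^{-g^2/2-3g}\ge\sqrt{\frac{1-a}{1-b}}\;\mathrm e^{-g^2/2-3g}. \qquad ∎$$

Apply Lemma 4 to each gap. On $(0,q_0)$ we have $g=0$, and on the others $g^2\le\frac32\Lambda+\sqrt\Lambda$ by Lemma 3. Lemma 3 also gives $1-q_n\le2\Lambda T^2$. Summing over the gaps and dividing by $R$,

$$2\delta\le\tfrac32\Lambda+O(\sqrt\Lambda). \tag{16}$$

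For $\varepsilon\ge\varepsilon_*$ this gives $\varepsilon\gtrsim\delta$. Together with (15), it proves the lower bounds in Theorem 1(i) and (ii).

### 5.3. A replica symmetric outer region

Put $u=T^2/\max\{p_n,T\}^2\le1$. We claim that $1-q_n\ge u\,\mathrm e^{-O(\Lambda)}$.

This is clear if $1-q_n>u$. Otherwise let $a$ be the first point of $\{0,q_0,\dots,q_n\}$ with $1-a\le u$. If $a=0$, then $1-a=u$. If $a>0$, Lemmas 3 and 4 on the preceding gap give $1-a\ge u\,\mathrm e^{-O(\Lambda)}$. If $a<q_n$, apply Lemma 4 once to the whole interval $[a,q_n]$, with $\bar\gamma=\gamma_n$ and $g\le1$. This proves the claim.

Comparing with $1-q_n\le2\Lambda T^2$ gives $\ln(u/T^2)\lesssim\Lambda$, which is the inequality of Theorem 2.

## 6. Saddle points attaining the bounds

### 6.1. Few steps

Let $\delta$ be large. All error terms below refer to $\delta\to\infty$ and are uniform in $R$. We fix all levels but the first, and solve for the block sizes.

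Put $q_r=1-u_r$ and $\Delta_r=q_r-q_{r-1}$. For $1\le r\le R$, take $u_r=\mathrm e^{-2r\delta}$ and $\gamma_r=g_r/\sqrt{\Delta_r}$. Thus $u_R=T^2$. The unknowns $u_0$ and $g_1,\dots,g_R>0$ range over the box

$$\delta^{-2}\le u_0\le\delta^{-1/2},\qquad |g_r^2-2\delta|\le\sqrt\delta .$$

Throughout the box, $\ln\gamma_r=(r-1)\delta+O(\ln\delta)$ for $1\le r\le R+1$, so the block sizes are correctly ordered. Moreover $\gamma_r/\gamma_{r+1}\to0$ and $\gamma_{r+1}\sqrt{\Delta_r}\to\infty$ for $0\le r\le R$.

*Magnetization.* Consider a gap $(a,b)=(q_{r-1},q_r)$ with $r\ge1$. The function $Z=\mathrm e^{\gamma_rG}$ solves the backward heat equation there. By (4), $m(b,y)\ge\tanh\gamma_{r+1}y$ for $y\ge0$. Hence $Z(b,y)\mathrm e^{-\gamma_r|y|}/Z(b,0)\in[\frac12,1]$, and

$$Z(a,y)\asymp Z(b,0)\,\mathrm e^{g_r^2/2}\cosh\gamma_ry. \tag{17}$$

The nonnegative function

$$Z\,[C-\gamma_r(1-m^2)]=(Z''-\gamma_r^2Z)/\gamma_r$$

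solves the same equation. Its integral at time $b$ is at most $Z(b,0)\int\mathrm e^{\gamma_r|y|}C\,dy$. This is at most $6Z(b,0)$, by an integration by parts and $1-m\le2\mathrm e^{-2\gamma_{r+1}y}$. Bounding the heat kernel by $\Delta_r^{-1/2}$ and using (17), we get at time $a$

$$0\le C-\gamma_r(1-m^2)\le o(1)\,\gamma_r\operatorname{sech}\gamma_ry .$$

So at each level $q_r$, in the variable $\xi=\gamma_{r+1}y$, we have $m\to\tanh\xi$ and $C/\gamma_{r+1}\to\operatorname{sech}^2\xi$. Both $1-m^2$ and $C^2/\gamma_{r+1}^2$ are $\lesssim\operatorname{sech}^2\xi$. At $r=R$ the limiting forms are exact.

*Frozen fields.* Let $\mathcal N_\Delta$ be the centred Gaussian density of variance $\Delta$. On the same gap, $P/Z$ solves the forward heat equation, so

$$P(b,y)=Z(b,y)\int\mathcal N_{\Delta_r}(y-y_1)\,\frac{P(a,y_1)}{Z(a,y_1)}\,dy_1. \tag{18}$$

It follows that

$$\mathrm e^{-y^2/2\Delta_r}\le P(q_r,y)/P(q_r,0)\le\mathrm e^{\gamma_r|y|}.$$

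The lower bound uses the evenness of $P/Z$ and $Z(b,y)\ge Z(b,0)$. The upper bound uses the monotonicity of $V$ in $|y|$. Both also hold for $r=0$, where $P$ is Gaussian. Dominated convergence now gives

$$U(q_r)=(2+o(1))\frac{P(q_r,0)}{\gamma_{r+1}},\qquad S(q_r)=\big(\tfrac23+o(1)\big)\gamma_{r+1}^2U(q_r). \tag{19}$$

Equations (17) and (18) also give

$$P(q_r,0)\asymp g_r^{-1}\mathrm e^{-g_r^2/2}P(q_{r-1},0),\qquad P(q_0,0)\asymp1 .$$

*Solving (5).* Put $F_r=\ln(U(q_r)/u_r)$. The estimates above read

$$F_0=-\tfrac12\ln(\delta u_0)+O(1),\qquad F_r-F_{r-1}=\delta-\tfrac12g_r^2+O(\ln\delta).$$

Each of these $R+1$ continuous functions has opposite signs on the corresponding pair of faces of the box. By the Poincaré–Miranda theorem they have a common zero, which is a saddle point.

At this point (19) gives $S(q_r)=(\frac43+o(1))\delta$ for $r<R$, and $S(q_R)=\frac23+o(1)$. This completes the proof of Theorem 1(ii).

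For $R=1$, the equation $F_0=0$ gives $u_0\asymp1/L$ and $p_1\asymp TL$. Then $\varepsilon\sim\frac43\ln(1/p_1)$, which completes the proof of Theorem 2.

### 6.2. Many steps

Here we fix the block sizes and solve for the levels. The following lemma bounds the instability by the jump of $\gamma$ at a worst level.

**Lemma 5.** *If $q_r>0$ is a worst level of a saddle point, then*

$$\gamma_r\le\frac{EC'^2}{2EC^3}(q_r)\le\gamma_{r+1},\qquad \gamma_{r+1}-\gamma_r\gtrsim(1+\gamma_r)\min\{1,\sqrt\varepsilon\}. \tag{20}$$

*Proof.* Put

$$\theta=\frac f{\langle C\rangle}=\frac{EC'^2}{2EC^3}-\gamma,$$

which has the sign of $\dot S$. Since $S$ is maximal at $q_r$, we have $\theta(q_r-)\ge0\ge\theta(q_r+)$. This gives the first claim, and also $\gamma_{r+1}-\gamma_r\ge\theta(q_r-)$.

Let $q_*$ be the last point of the gap to the left of $q_r$ at which $S=1$. On $(q_*,q_r)$ we have $S\ge1$, and $f\ge0$ by convexity of $S^\mu$. By Lemmas 1 and 3, $A\gtrsim S/U\gtrsim(1+\gamma_r)^2$ there. By (1), (9) and $C\le8\langle C\rangle$,

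$$\frac d{dq}\ln\langle C\rangle\le\frac{12\langle Cz^2\rangle}{\langle C\rangle}\le32A .$$

Proposition 2 and Lemma 1 then give $\dot\theta\ge c_1A^{3/2}-32A\theta$, with $c_1>0$ universal. So there is a universal $c_2>0$ such that $\dot\theta\gtrsim A^{3/2}$ whenever $\theta\le c_2(1+\gamma_r)$.

If $\theta$ ever reaches $c_2(1+\gamma_r)$, it cannot fall below that value before $q_r$, and we are done. Otherwise, on all of $(q_*,q_r)$,

$$\theta\dot\theta\gtrsim\frac{A^{3/2}f}{\langle C\rangle}\gtrsim Af\gtrsim(1+\gamma_r)^2\,\frac{\dot S}S .$$

Integration gives $\theta(q_r-)^2\gtrsim(1+\gamma_r)^2\ln(1+\varepsilon)$. ∎

Fix a grid $0=\pi_0<\pi_1<\dots<\pi_{R+1}=\beta$, and minimize $\mathcal P$ over order parameters with values in the grid. A minimizer exists, because the $R+1$ ordered jump positions range over a compact set. Several jumps may coincide. Call a level *simple* if $\gamma$ crosses only one cell of the grid there.

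**Lemma 6.** *The minimizer is a saddle point with $n\le R$. Every level with $S(q_r)>1$ is simple and positive.*

*Proof.* By (6) and $U(1)>0$, no jump sits at $1$. Equation (5) follows from (6) at positive levels, and is automatic at $0$.

The rest is the usual splitting argument [14, 17]. Suppose $S(q_r)>1$ at a positive level that is not simple. Split its jump at an intermediate grid value into parts $w_1,w_2$, and place them at $q_r-s/w_1$ and $q_r+s/w_2$. By (6), $d\mathcal P/ds$ is $-\frac12$ times the integral of $S-1$ over the new gap. By (F1) this is negative for small $s>0$, which contradicts minimality.

If $q_0=0$ and $S(0)>1$, moving the whole jump to the right lowers $\mathcal P$ in the same way. ∎

We can now prove the upper bound in Theorem 1(i). Let $L_0$ be a small universal constant.

*Small $\delta$ and $L\ge L_0$.* Take $1+\pi_j=(1+\beta)^{j/(R+1)}$. A simple level then has $\gamma_{r+1}-\gamma_r\lesssim(1+\gamma_r)\delta$. Lemmas 5 and 6 give $\varepsilon\lesssim\delta^2$.

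*Small $\delta$ and $L<L_0$.* Take $\pi_j=10Lj/R$ for $j\le R$. The same argument applies, unless the worst level is $q_n$ and crosses the last cell, so that $\gamma_n=10L$.

To exclude this, note that (4) gives $S\le\beta^2U$. Hence $-\ln(1-q_n)\le\beta^2q_n$, and so $q_n\le2(\beta^2-1)$. By (20) and $m=\tanh\beta y$ at $q_n$,

$$\gamma_n\le\frac{2\beta\,E[m^2(1-m^2)^2]}{E(1-m^2)^3}\le\frac{2\beta q_n}{(1-q_n)^3}\le8L+O(L^2)<10L .$$

*The remaining range.* The bound now holds for $\delta\le\delta_0$ and, by Section 6.1, for $\delta\ge\delta_1$, where $\delta_0,\delta_1$ are universal. In between we need only $\varepsilon_R\lesssim1$. If $L\ge\delta_1$, use Section 6.1 with $\lfloor L/\delta_1\rfloor\le R$ steps. If $L<\delta_1$, use the saddle point $n=0$, $q_0=0$, which has $\varepsilon=\beta^2-1$. This completes the proof of Theorem 1(i).

## 7. The amplitude for $R\to\infty$

In this Section $T$ is fixed, and the $O$ and $o$ terms may depend on it.

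**Lemma 7.** *Along any sequence of saddle points with $\varepsilon\to0$, we have $\gamma\to\gamma_P$ in $L^1$ and $q_n\to q_c$.*

*Proof.* Pass to a subsequence along which $\gamma$ converges in $L^1$ and $q_n\to q_\infty$. By (14) the gaps shrink to zero. By (F1), the limit has $1-q-U=0$ on $[0,q_\infty]$.

Beyond $q_\infty$, the limit has $\gamma=\beta$ and $S\le1$, so $1-q-U\le0$. All directional derivatives of $\mathcal P$ are therefore nonnegative, and the limit is $\gamma_P$. Hence $q_\infty\ge q_c$. Equality holds because $S$ decreases strictly on $(q_c,1)$. ∎

By monotonicity and (F2), the convergence of $\gamma$ is uniform on compact subsets of $[0,q_c)$.

From now on $\kappa(q)$, defined in (2), and $B(q)=2EC^3$ refer to $\gamma_P$, with left limits at $q_c$. Differentiating $\dot S=0$ gives $\kappa=B\dot\gamma_P$, a relation also used in [12]. Thus $\mathcal L=\int_0^{q_c}\sqrt{\kappa/12}\,dq$. Passing to the limit in (12) along the saddle points of Section 6.2 shows that $\kappa\gtrsim(1-q)^{-2}>0$ on $[0,q_c]$.

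### 7.1. Lower bound

Since $S$ has mean $1$ on a gap $(a,b)$,

$$S(a)+S(b)-2=\frac1{b-a}\int_a^b(q-a)(b-q)\,\ddot S\,dq. \tag{21}$$

Take saddle points with $n\le R$ and $\varepsilon\le\varepsilon_R+R^{-3}$. Then $\varepsilon\to0$ by Theorem 1(i). Fix $\eta>0$. On the gaps inside $[0,q_c-\eta]$ we have $\ddot S=\kappa+o(1)$ uniformly. So (21) gives

$$(b-a)\sqrt{\kappa(a)/12}\le(1+o(1))\sqrt\varepsilon .$$

Summing over these gaps and letting $\eta\to0$ yields $\liminf R^2\varepsilon_R\ge\mathcal L^2$.

### 7.2. Upper bound

Define $\nu_0$ on $[0,\gamma_c]$ by $\nu_0(\gamma_P(q))=B/\sqrt{12\kappa}$, extended by continuity to $\gamma_c$. Its integral is $\mathcal L$. Choose a continuous $\nu>0$ on $[0,\beta]$ such that

$$\nu\ge\nu_0\text{ on }[0,\gamma_c],\qquad \nu\ge2\nu_0\text{ at }0\text{ and }\gamma_c,\qquad \int_0^\beta\nu\le\mathcal L+\eta .$$

Take the grid whose cells all have $\nu$-mass $h=\int\nu/(R+1)$, and the minimizer of Lemma 6. It suffices to show that $\limsup\varepsilon/h^2\le1$.

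By Lemmas 5 and 6, $\varepsilon=O(h^2)$, so all gaps have length $O(h)$ by (14). Pass to a subsequence that realizes the upper limit and along which a worst level $q_r$ tends to some $\bar q\in[0,q_c]$.

This level is simple. By (20), both $\gamma_r$ and $\gamma_{r+1}$ therefore tend to $\bar\gamma=\gamma_P(\bar q)$, read as $\gamma_c$ if $\bar q=q_c$. In particular $r<n$, and $\ddot S\to\kappa(\bar q)$ on both adjacent gaps.

Evaluate $B$ and $\kappa$ at $\bar q$, and put $w=h/\nu(\bar\gamma)$. We measure slopes of $S$ in units of $Bw$, lengths in units of $Bw/\kappa$, and $S-1$ in units of

$$\frac{B^2w^2}{12\kappa}=h^2\Big(\frac{\nu_0(\bar\gamma)}{\nu(\bar\gamma)}\Big)^2\le h^2. \tag{22}$$

Let $\omega$ be the value of $S-1$ at the level. For an adjacent gap, let $d$ be its length and $\tilde\omega$ the value of $S-1$ at its other end. Let $s$ be the slope of $S$ within the gap at the level, taken in the outward direction. Taylor's formula, the mean value condition and (21) give

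$$s=\frac\omega{6d}+(1+o(1))\frac d3,\qquad \omega+\tilde\omega=(2+o(1))\,d^2. \tag{23}$$

By (1), $\dot S$ drops by $2(\gamma_{r+1}-\gamma_r)EC^3$ at the level. Hence

$$s_{\rm left}+s_{\rm right}\ge1+o(1),\qquad\text{with equality at a simple level.} \tag{24}$$

At the worst level, (23) gives $s\ge(2+o(1))\sqrt{\omega/18}$ on both sides, so $\omega\le\frac98+o(1)$. If $\bar q$ is $0$ or $q_c$, the unit (22) is at most $h^2/4$, and we are done.

Now let $0<\bar q<q_c$. Then (23) and (24) hold for *every* sequence of levels tending to $\bar q$, and always $\omega\le\frac98+o(1)$. A level with $\omega\le0$ would have $d\le\frac34+o(1)$, and hence $s\le\frac14+o(1)$, on both sides. This contradicts (24). So all these levels eventually have $\omega>0$, and they are simple by Lemma 6. Eliminating $d$,

$$s=\psi(\omega,\tilde\omega)+o(1),\qquad \psi(\omega,\tilde\omega)=\frac{2\omega+\tilde\omega}{3\sqrt{2(\omega+\tilde\omega)}} .$$

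With $\psi(0,0)=0$, this function is continuous on the closed positive quadrant and nondecreasing in $\tilde\omega$.

The subsequential limits of $\omega$, over all sequences of levels tending to $\bar q$, form a compact set. Let $\omega_-$ and $\omega_+$ be its minimum and maximum. The neighbours of such levels also tend to $\bar q$. Applying (24) at the two extremes therefore gives

$$\psi(\omega_+,\omega_-)\le\tfrac12\le\psi(\omega_-,\omega_+).$$

This forces $\omega_+=\omega_-$. Since $\psi(\omega,\omega)=\sqrt\omega/2$, both equal $1$. By (22), $\limsup\varepsilon/h^2\le1$, and Theorem 1(iii) follows. ∎

As a check, near $T_c$ one has $\dot\gamma_P\simeq2$, $EC^3\simeq1$ and $q_c\simeq1-T$. Then $\mathcal L^2\simeq(1-T)^2/3$, which agrees with the large-$R$ form of the result of [7].

## 8. Summary and conclusions

In the zero-field SK model, the estimate $O(1/R^2)$ used in [4] for the lowest Replicon masses has the best possible exponent at every $0<T<T_c$. Its best possible coefficient is $\mathcal L(T)^2$, which diverges like $\ln^2(1/T)$. Suitable block sizes make the Replicon instability vanish if and only if $R/\ln(1/T)\to\infty$.

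The variation of $Q(x)$ in the outer region is small, but it cannot be dropped. If $Q(x)$ is constant beyond a layer whose width vanishes with $T$, the Hessian is not bounded below as $T\to0$.

We have not estimated the Longitudinal-Anomalous masses of our examples. For the variational block sizes we have proved only the lower bounds, and the numerical crossover of [8] suggests that they need many more steps than the minimum found here.

## Appendix A. The covariance identity

Write $v=\gamma C$, so that $v'=-2zv$ and $z'=J+v$. Since $C''=2C(\varphi-J)$, equation (2) gives

$$\dot f+2f^2=\frac{\ddot S}{2S}=\langle2(\varphi-J)^2-24vz^2+3v^2\rangle. \tag{A.1}$$

Note that $K=N^2-N'+z^2+z'$. We remove $N$ by using (8) in the form $\langle N\chi\rangle=\langle\chi'-3z\chi\rangle$. This yields

$$\langle\Psi\rangle=-f,\qquad \tfrac12\langle K\rangle-\langle H\rangle=2f+\langle J\rangle,$$

$$\tfrac12\langle\varphi K\rangle=\langle\tfrac12\varphi''-3z\varphi'+(5z^2-z')\varphi\rangle,\qquad \langle H\Psi\rangle=\langle zH'-\varphi H\rangle .$$

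Substitute $\varphi'=z(4J+6v)$ and $H'=2zJ-2J'$. The terms in $J'$ cancel, and the sum of the last two averages equals the right side of (A.1).

To pass to covariances we subtract $\frac12f\langle K\rangle-f\langle H\rangle=2f^2+\langle J\rangle f$. This gives (13).

## Appendix B. A universal lower bound on the covariances

We prove that

$$\tfrac12\operatorname{Cov}(\varphi,K)+\operatorname{Cov}(H,\Psi)\gtrsim\langle J\rangle^2 .$$

Both sides scale as the inverse fourth power of the unit of field. We may therefore take $\ell=1$ in (11).

On $y\ge0$ we have

$$\varphi'\ge4zJ\ge0,\qquad K'=2NN'-V'''+2zJ\ge2zJ\ge0. \tag{B.1}$$

Both $H$ and $\Psi-H/2=zN+z^2/2-\gamma C/2$ are nondecreasing. Hence $\operatorname{Cov}(H,\Psi)\ge\frac12\operatorname{Var}H$.

By (10) and (11),

$$J(y_1)\le2J(y),\qquad z'(y_1)\le2z'(y)\qquad(0\le y\le y_1\le1). \tag{B.2}$$

Put $J_*=J(3/4)$, and let $\bar J$ be the Lebesgue mean of $J$ on $[0,3/4]$. The claim follows from the next two steps.

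*Step 1: $\langle J\rangle^2\lesssim\operatorname{Var}H+J_*^2$.*

The function $J\rho^{1/3}$ is nonincreasing, because $J'\le zJ$ and $-\rho'/\rho\ge3z$. Also $\int\rho^{2/3}\lesssim1$. Splitting the average at $3/4$ therefore gives $\langle J\rangle\lesssim\bar J+J_*$.

For $y\le3/4\le y_1\le1$, the monotonicity of $z^2+\gamma C$ and (B.2) give $H(y_1)-H(y)\ge2J(y)-4J_*$. Average over $y$ and $y_1$, and use $\rho\ge1/4$ on $[0,1]$. We get $\bar J-2J_*\lesssim\sqrt{\operatorname{Var}H}$, which proves Step 1.

*Step 2: $\operatorname{Cov}(\varphi,K)\gtrsim J_*^2$.*

In the formula

$$\operatorname{Cov}(\varphi,K)=\iint_{y<y_1}[\varphi(y_1)-\varphi(y)]\,[K(y_1)-K(y)]\,\rho(y)\rho(y_1)\,dy\,dy_1,$$

keep only $y\le1/4$ and $3/4\le y_1\le1$. This gives $\operatorname{Cov}(\varphi,K)\gtrsim D_\varphi D_K$, where

$$D_\varphi=\varphi(3/4)-\varphi(1/4),\qquad D_K=K(3/4)-4\int_0^{1/4}K\,dy .$$

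On $[0,3/4]$ we have $J\ge J_*/2$ by (B.2). By (11), $1\le3z(1)+N(1)\le4z(1)+V'(1)$. So at least one of the following cases occurs.

(a) $z(1)\ge1/8$. By (B.2), $z(y)\ge yz(1)/2$ on $[0,1]$. Then (B.1) gives $D_\varphi\gtrsim J_*$ and $D_K\gtrsim J_*$.

(b) $V'(1)\ge1/2$. Since $z'\ge J$, we have $z(y)\ge yJ_*/2$ on $[0,3/4]$, and (B.1) gives $D_\varphi\gtrsim J_*^2$. It remains to show $D_K\gtrsim1$.

Put $K_0=V'^2-V''$. Both $K_0$ and

$$K-K_0=(z-\gamma m)(z-\gamma m+2V')+z^2+\gamma C$$

are nondecreasing. Let $t=V'(1/2)$ and $u=V'(1/4)$. Concavity of $V'$ gives $t\ge1/4$, $t/2\le u\le t$ and $V''(1/2)\le4(t-u)$. Therefore

$$D_K\ge K_0(1/2)-4\int_0^{1/4}K_0\,dy\ge t^2-u^2+8u-4t .$$

The last expression is concave in $u$. It is thus at least the smaller of its two end values, $\min\{3t^2/4,\,4t\}\ge3/64$. ∎
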